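\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\V{{\mathcal V}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\title{Phase diagrams of infinite systems of spiking neurons\\ with neuron-dependent thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how survival depends on the leak rate $\gamma$ in the excitatory spiking model of Ferrari, Galves, Grigorescu and L\"ocherbach. These authors found a single critical value for a chain of neurons which spike at rate $1$ as soon as their potential is positive. We determine what remains of this picture when the synapses form a directed graph and each neuron has its own firing threshold. Survival at $\gamma$ implies survival at every $\gamma'\le\gamma-1$, and no further monotonicity holds. Given disjoint nonempty compact sets $S,D\subset(0,\infty)$, there is a periodic finite range network on $\Z$ which survives on $S$ and dies out on $D$ if and only if $\max S<1+\min D$. In particular, raising the leak rate can restore the activity any prescribed number of times. For locally finite networks started from a finite configuration, with unbounded degrees and thresholds allowed, the possible survival sets are exactly the $F_\sigma$ sets having the above monotonicity property. One such network survives precisely when $\gamma$ is a rational number smaller than $1$.
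\end{abstract}

\section{Introduction}
This article is concerned with the infinite systems of spiking neurons considered by \citet{FGGL}. We ask how far their phase transition theorem extends, and we give a sharp answer for networks of neurons with firing thresholds.

The model is a continuous time version of the one of \citet{GL13}. Informally, each neuron carries a potential, which counts the spikes that it has received from its presynaptic neurons since its last reset. The neuron spikes at a rate which is a nondecreasing function of this potential. It is reset to $0$ when it spikes, and also at leak times, which occur at rate $\gamma$. All synapses are excitatory, and a leak does nothing but destroy potential.

\citet{FGGL} treat the nearest neighbor chain in which the spiking rate is $1$ at every positive potential. They prove that there is $\gamma_c\in(0,\infty)$ such that the activity survives for $\gamma<\gamma_c$ and dies out for $\gamma>\gamma_c$. Metastability for the same chain was established by \citet{Andre}, and other lattices and rate functions were explored numerically by \citet{RNA}. For a variant of the model on homogeneous trees of large degree, \citet{Nascimento} showed that local and global survival have different critical values. In these rigorous results, each notion of survival is monotone in $\gamma$. One might expect such monotonicity in any purely excitatory network.

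We show that it fails, and we measure by how much. Suppose that neuron $i$ spikes at rate $1$ when its potential is at least $\theta_i$. Theorem \ref{theo:1} says that lowering $\gamma$ \emph{by at least $1$} can only add spikes. So the passage from survival to extinction takes place inside a window of length $1$. Our main results say that inside this window the phase diagram is essentially arbitrary. By Theorem \ref{theo:2}, survival and extinction can be prescribed on any two disjoint compact sets compatible with Theorem \ref{theo:1}, using a periodic finite range network on $\Z$. The initial condition and the notion of survival there are those of \citet{FGGL}. Theorem \ref{theo:3} drops periodicity and bounded degree, and characterizes exactly the sets of leak rates at which a finite configuration can produce infinitely many spikes. In both constructions the synapses are directed and the threshold varies from one neuron to another.

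Non-monotone phase diagrams are known for other models. On specially designed graphs they were obtained by \citet{ST} for the Ising model in a field, by \citet{BHW} for the hard-core and Widom--Rowlinson models, and by \citet{DH} for the two-type Richardson model. More recently, \citet{MST} built a one-dimensional cellular automaton with at least two ergodicity transitions in the noise level, and \citet{BL} proved that an epidemic model has at least two transitions in its mutation rate. We know of no earlier example of this kind for the leak rate of the present model.

The mechanism is the following. A potential below the threshold is lost at rate $\gamma$. A potential above the threshold is lost at rate $1+\gamma$, because the neuron may also spike. Take two leak rates $a<b$, and a neuron whose input, at leak rate $b$, is barely enough to bring it to its threshold. It then gets there at a late time $T$, and it keeps its potential until then with probability $e^{-bT}$. At leak rate $a$ more input arrives and the threshold is crossed early, so the neuron is above threshold at time $T$ only with probability of order $e^{-(1+a)T}$. The larger leak rate thus gives the longer memory exactly when $b<1+a$. We turn this effect into a finite circuit which transmits a spike only at prescribed leak rates. The circuit is made reliable by redundancy, an idea going back to \citet{vN}. We then pass to infinite networks by a comparison with percolation, in the manner of \citet{BD}.

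Section \ref{sec:def} contains the definitions and the three theorems. Theorem \ref{theo:1} is proved in Section \ref{sec:coupling}, and the finite circuits are built in Section \ref{sec:circuits}. Sections \ref{sec:proof2} and \ref{sec:proof3} are devoted to Theorems \ref{theo:2} and \ref{theo:3}. Section \ref{sec:disc} comments on networks of identical neurons.

\section{Definitions and main results}\label{sec:def}
A \emph{network} consists of a countable set $I$ of neurons and, for each $i\in I$, a set $\V_i\subset I\setminus\{i\}$ of presynaptic neurons and a rate function $\varphi_i$ on $\N=\{0,1,\dots\}$. The following is in force throughout.

\medskip\noindent\textbf{Assumption.} Every neuron has finitely many presynaptic and postsynaptic neurons. The functions $\varphi_i$ are nondecreasing and uniformly bounded, and $\varphi_i(0)=0$.
\medskip

The process $X(t)=(X_i(t),i\in I)$ takes values in $\N^I$. Neuron $i$ \emph{spikes} at rate $\varphi_i(X_i)$. Then $X_i$ is set to $0$, and $X_j$ increases by $1$ for every $j$ such that $i\in\V_j$. Neuron $i$ \emph{leaks} at rate $\gamma>0$. Then $X_i$ is set to $0$ and nothing else changes. We write $N_i^*$ for the point process of spikes of $i$, and $\P_\gamma,\E_\gamma$ for probability and expectation.

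We use the process in two situations. If the degrees are bounded, the usual graphical construction defines it from any initial configuration, see \citet{Harris}. If the initial configuration is \emph{finite}, that is, has finite support, then $X$ is a Markov chain on a countable set, which we run up to its explosion time, if any. An explosion requires infinitely many spikes.

Put
$$\Delta=\sup_{i\in I}\ \sup_{x\ge1}\ \big(\varphi_i(x)-\varphi_i(1)\big).$$

\begin{theo}\label{theo:1}
Suppose that the degrees are bounded or that the initial configuration is finite. Let $0<\gamma'\le\gamma-\Delta$. The processes $X$ and $X'$ with leak rates $\gamma$ and $\gamma'$ and the same initial configuration can be coupled so that, as long as $X'$ is defined, $X(t)\le X'(t)$ and every spike of $X$ is a spike of $X'$.
\end{theo}

Thus, if $\gamma_+$ is the supremum of the leak rates at which a given neuron spikes infinitely often with positive probability, this probability is positive for all $\gamma<\gamma_+-\Delta$ and zero for all $\gamma>\gamma_+$. The rate function $1_{\{x>0\}}$ of \citet{FGGL} has $\Delta=0$, and then $\gamma_+$ is a critical value.

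\begin{defin}
A \emph{threshold network} is a network with $\varphi_i(x)=1_{\{x\ge\theta_i\}}$ for some integers $\theta_i\ge1$. It is \emph{periodic} if $I=\Z$ and, for some $p\ge1$, we have $\V_{i+p}=\V_i+p$ and $\theta_{i+p}=\theta_i$ for all $i$.
\end{defin}

A threshold network has $\Delta\le1$. A periodic one has finite range and bounded degrees.

\begin{theo}\label{theo:2}
Let $S$ and $D$ be disjoint nonempty compact subsets of $(0,\infty)$. The inequality
\begin{equation}\label{eq:adm}
\max S<1+\min D
\end{equation}
is necessary and sufficient for the existence of a periodic threshold network with the following two properties.
\begin{enumerate}
\item If $\gamma\in S$ and $X_j(0)\ge1$ for all $j$, then
$$\P_\gamma\big(N_i^*([0,\infty))=\infty\big)=1\quad\text{for all }i\in\Z .$$
\item If $\gamma\in D$, then for every initial configuration,
$$\P_\gamma\big(N_i^*([0,\infty))<\infty\big)=1\quad\text{for all }i\in\Z .$$
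\end{enumerate}
Under \eqref{eq:adm} the network can be chosen strongly connected.
\end{theo}

\begin{cor}
Let $0<\gamma_1<\gamma_2<\dots<\gamma_{2n}<\gamma_1+1$. There is a periodic threshold network which, in the sense of Theorem \ref{theo:2}, dies out at $\gamma_1,\gamma_3,\dots$ and survives at $\gamma_2,\gamma_4,\dots$
\end{cor}

By a change of time scale, the corollary shows that for no $\Delta>0$ can the constant $\Delta$ in Theorem \ref{theo:1} be replaced by a smaller one.

Without periodicity we can prescribe the behavior at every leak rate. Given a network and a finite initial configuration, we call
$$\Big\{\gamma>0:\ \P_\gamma\Big(\sum_{i\in I}N_i^*([0,\infty))=\infty\Big)>0\Big\}$$
their \emph{survival set}. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{theo}\label{theo:3}
A set $\Sigma\subset(0,\infty)$ is the survival set of some threshold network and some finite initial configuration if and only if $\Sigma$ is an $F_\sigma$ set and
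\begin{equation}\label{eq:gap}
\gamma\in\Sigma,\quad 0<\gamma'\le\gamma-1\quad\Longrightarrow\quad\gamma'\in\Sigma .
\end{equation}
Here the degrees and the thresholds are not required to be bounded.
\end{theo}

For instance, the rational numbers of $(0,1)$ form a survival set, and so does any Cantor subset of $(0,1)$. The irrational numbers of $(0,1)$ do not.

\section{An auxiliary coupling}\label{sec:coupling}
The usual monotone coupling breaks down when a neuron spikes in the upper process only, since its potential then drops to $0$. We repair it by matching such a spike with one of the additional leaks of the lower process.

\begin{proof}[Proof of Theorem \ref{theo:1}]
Suppose that $X\le X'$, and let $r_i=\varphi_i(X_i')-\varphi_i(X_i)\ge0$. At neuron $i$ the coupled process has the following transitions.
\begin{center}
\begin{tabular}{ll}
$i$ spikes in both processes & at rate $\varphi_i(X_i)$,\\
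$i$ leaks in both processes & at rate $\gamma'$,\\
$i$ spikes in $X'$ and leaks in $X$ & at rate $r_i$,\\
$i$ leaks in $X$ only & at rate $(\gamma-\gamma'-r_i)^+$.
\end{tabular}
\end{center}
The marginal $X'$ has the right rates. If $X_i\ge1$, then $r_i\le\Delta\le\gamma-\gamma'$, so that $i$ leaks in $X$ at total rate $\gamma$. If $X_i=0$, a leak of $i$ has no effect on $X$. Hence $X$ has the right law as well. Whenever $X_i'$ is reset so is $X_i$, and every spike of $X$ is a spike of $X'$. Therefore the order is preserved.
\end{proof}

\section{Auxiliary finite circuits}\label{sec:circuits}
From now on all networks are threshold networks. Neuron $i$ is \emph{active} if $X_i\ge\theta_i$. A neuron with threshold $1$ is called a \emph{relay}. Each neuron carries two \emph{clocks}, which are Poisson processes on $\R$, and all clocks are independent. The first has rate $1$ and its points are called \emph{rings}. The second has rate $\gamma$ and its points are the leaks. A neuron spikes at those rings which find it active.

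\begin{defin}
A \emph{circuit} is a finite threshold network whose neurons are arranged in layers, such that every synapse goes from one layer to the next and the first layer consists of relays. The neurons of the first layer are the \emph{entries}, and those of the last layer are the \emph{exits}. To \emph{trigger} the circuit is to add $1$ to the potential of every entry. The circuit is \emph{at rest} if all its potentials are $0$.

A circuit with $\ell$ layers is \emph{cleared} in a time interval $J$ if, when $J$ is cut into $\ell$ consecutive intervals of equal length, for every $j$ each neuron of layer $j$ has a leak in the $j$th of them.
\end{defin}

We write $Y$ for the total number of spikes of the exits when the circuit, initially at rest, is triggered at time $0$ and never again.

\begin{lem}\label{lem:basic}
Consider a circuit with $\nu$ neurons and $\ell$ layers.
\begin{enumerate}
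\item There is a constant $\Lambda\ge1$ such that, from any configuration, the circuit produces at most $\Lambda$ spikes during any period in which it is not triggered.
\item If the circuit is cleared in $J$ and is not triggered in $J$, then it is at rest at the end of $J$. The probability that it is not cleared in $J$ is at most $\nu e^{-\gamma|J|/\ell}$.
\item The function $\gamma\mapsto\E_\gamma Y$ is continuous on $(0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
The number of spikes of a neuron exceeds the number of spikes it receives by at most one. Item 1 follows by induction on the layers. For Item 2, the same induction shows that layer $j$ is at rest from the end of the $j$th subinterval until the end of $J$, and the estimate is a union bound. Finally, after a single trigger the jump chain has finitely many possible trajectories, and the probability of each is a rational function of $\gamma$.
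\end{proof}

\subsection{A circuit which responds more to a larger leak}
A \emph{counter of type $w>1$} is a neuron with a large threshold $\theta$ whose presynaptic neurons are $\lceil w\theta\rceil$ entries, used by no other neuron. Let $p_\theta(t;w,\gamma)$ be the probability that the counter is active at time $t$, after a single trigger at time $0$ starting from rest.

\begin{lem}\label{lem:counter}
Let $\gamma>0$, $\kappa=1+\gamma$ and $t>0$.
\begin{enumerate}
\item For all $\theta$, we have $p_\theta(t;w,\gamma)\le e^{-\gamma t/2}+2we^{-t/2}$.
\item Let $\gamma_\theta\to\gamma$ as $\theta\to\infty$. If $w<\kappa$, then $p_\theta(t;w,\gamma_\theta)\to0$. If $\kappa<w<2\kappa$, then
$$\limsup_{\theta\to\infty}p_\theta(t;w,\gamma_\theta)\le\Big(\frac{w}{w-\kappa}+4\Big)e^{-\kappa t}.$$
\item If $w=\kappa/(1-e^{-\kappa t_0})$ with $0<t_0<t$, then
$$\liminf_{\theta\to\infty}p_\theta(t;w,\gamma)\ge e^{-\gamma t}e^{-(t-t_0)}.$$
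\end{enumerate}
\end{lem}

\begin{proof}
If the counter is active at $t$, then either it has no leak in $(t/2,t]$, or at least $\theta$ entries spike after $t/2$. The expected number of such entries is at most $2w\theta e^{-t/2}$. Markov's inequality gives Item 1.

For the other items we realize all values of $\theta$ on one probability space. Let $\kappa_\theta=1+\gamma_\theta$. Take independent variables $U_l$, uniform on $[0,1]$, and $\zeta_l$, exponential with mean $1$. Entry $l$ spikes if and only if $U_l\le1/\kappa_\theta$, and it does so at time $\zeta_l/\kappa_\theta$. The rings of the counter are the same for all $\theta$, and its leaks are the points of a fixed unit rate Poisson process divided by $\gamma_\theta$. Let $\theta f_\theta(v)$ be the number of spikes of the entries up to time $v$. By the Glivenko--Cantelli theorem for the pairs $(U_l,\zeta_l)$, almost surely
$$f_\theta(v)\longrightarrow f(v)=\frac w\kappa\,(1-e^{-\kappa v})\qquad\text{uniformly in }v\in[0,\infty].$$
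If $w<\kappa$, then $f(\infty)<1$, and for large $\theta$ the counter is never active.

Let now $\kappa<w<2\kappa$. Write $u_\theta$ for the last leak of the counter in $(0,t]$, with $u_\theta=0$ if there is none. Almost surely $u_\theta$ converges to a limit $u$, whose law has an atom $e^{-\gamma t}$ at $0$ and density $\gamma e^{-\gamma(t-u)}$ on $(0,t)$. Define $u_*$ by $e^{-\kappa u_*}=\kappa/w$. For $u<u_*$ let $v(u)$ solve $f(v(u))-f(u)=1$, that is,
$$e^{v(u)}=\big(e^{-\kappa u}-\kappa/w\big)^{-1/\kappa},$$
and put $v(u)=\infty$ for $u\ge u_*$.

For large $\theta$ we have $f_\theta(\infty)<2$, so the counter cannot become active again after a spike. If it is active at $t$, it has therefore not spiked, and its potential at each time $v\in(u_\theta,t]$ equals $\theta(f_\theta(v)-f_\theta(u_\theta))$. If this happens for infinitely many $\theta$, then $v(u)\le t$ and the counter has no ring in $(v(u),t]$, since such a ring would find it active for large $\theta$. Hence
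$$\limsup_{\theta\to\infty}p_\theta(t;w,\gamma_\theta)\le\E\big[e^{-(t-v(u))};\,v(u)\le t\big]\le e^{-\kappa t}\Big(e^{v(0)}+\int_0^{u_*}\gamma e^{\gamma u}e^{v(u)}\,du\Big).$$
We have $e^{v(0)}\le w/(w-\kappa)$. On $[0,u_*]$ we have $e^{\gamma u}\le e^{\kappa u}\le2$. So the substitution $z=e^{-\kappa u}-\kappa/w$ bounds the integral by
$$\frac{4\gamma}\kappa\int_0^1z^{-1/\kappa}\,dz=4 .$$
This proves Item 2.

In Item 3 we take $\gamma_\theta=\gamma$, and we have $f(t_0)=1$. Suppose that the counter has no leak in $(0,t]$ and no ring in $[t_0,t]$. For large $\theta$ its finitely many rings in $(0,t_0)$ find it inactive, and it is active at $t$. Fatou's lemma concludes.
\end{proof}

The next result is the heart of the construction.

\begin{prop}\label{prop:res}
Let $D\subset(0,\infty)$ be compact and nonempty, and let $a=\min D$. For every $b\in(0,1+a)\setminus D$ there is a circuit with three layers and one exit such that
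$$\E_bY>\max_{\gamma\in D}\E_\gamma Y .$$
\end{prop}

\begin{proof}
Fix $b<\beta<\beta'<1+a$, let $\eta>0$ be the distance from $b$ to $D$, and put
$$w_k=\frac{1+b}{1-e^{-(1+b)k}},\qquad k\ge1 .$$
These numbers decrease to $1+b<2(1+a)$. Choose $k_0$ such that $w_{k_0}<2(1+a)$ and $w_{k_0}\le1+b+\eta/2$. For $k\ge k_0$ and $\gamma\in D$ we then have
\begin{equation}\label{eq:w}
w_k<2(1+\gamma),\qquad|w_k-(1+\gamma)|\ge\eta/2 .
\end{equation}

Let $T>k_0$ be an integer and $K=\lceil e^{\beta T}\rceil$. The second layer of the circuit consists of $K$ counters of type $w_k$ for each $k_0\le k<T$, all with threshold $\theta$. The first layer consists of their entries. The exit is a relay $r$ whose presynaptic neurons are all the counters. The counters evolve independently, and
$$\E_\gamma Y=\int_0^\infty\P_\gamma(r\text{ is active at }t)\,dt .$$
We first let $\theta\to\infty$ and then $T\to\infty$.

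We start with $\gamma\in D$. If $r$ is active at $t$, then some counter has spiked at a time $v\le t$ such that $r$ has neither a ring nor a leak in $(v,t]$. Thus
\begin{equation}\label{eq:up}
\P_\gamma(r\text{ is active at }t)\le\min\Big\{1,\ K\sum_{k=k_0}^{T-1}\int_0^tp_\theta(v;w_k,\gamma)\,e^{-(1+\gamma)(t-v)}\,dv\Big\}.
\end{equation}
By Item 1 of Lemma \ref{lem:counter}, the right hand side is bounded by an integrable function of $t$ which depends neither on $\theta$ nor on $\gamma\in D$. Let $\gamma_\theta$ maximize $\E_\gamma Y$ over $D$. Along any subsequence on which $\gamma_\theta$ converges, \eqref{eq:w} allows us to use Item 2 of Lemma \ref{lem:counter}, with a constant at most $C_0=4+4(1+a)/\eta$. The reverse Fatou lemma, applied in $v$ and then in $t$, yields
$$\limsup_{\theta\to\infty}\ \max_{\gamma\in D}\E_\gamma Y\le\int_0^\infty\min\big\{1,\ C_0TK\,te^{-(1+a)t}\big\}\,dt .$$
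Now $te^{-(1+a)t}$ is at most a constant times $e^{-\beta't}$, and $\int_0^\infty\min\{1,Ae^{-\beta't}\}dt=(1+\log A)/\beta'$ for $A\ge1$. Therefore
\begin{equation}\label{eq:D}
\limsup_{\theta\to\infty}\ \max_{\gamma\in D}\E_\gamma Y\le\frac\beta{\beta'}\,T+O(\log T).
\end{equation}

We turn to $\gamma=b$. Let $k_0\le k<T$ and $t\in[k+1,k+2)$. By Item 3 of Lemma \ref{lem:counter} with $t_0=k$, the probability that a given counter of type $w_k$ is active at time $t-1/T$ has lower limit at least $e^{-b(T+1)-2}$. If it is active, it spikes in $(t-1/T,t]$ with probability at least $e^{-(1+b)}/T$. The relay $r$ is active at $t$ as soon as one of these $K$ counters spikes in $(t-1/T,t]$ and the clocks of $r$ have no point in this interval. So, with $c>0$ depending only on $b$,
$$\liminf_{\theta\to\infty}\P_b(r\text{ is active at }t)\ge e^{-(1+b)/T}\Big(1-\exp\big(-c\,e^{(\beta-b)T}/T\big)\Big).$$
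The right hand side does not depend on $t$ and tends to $1$ as $T\to\infty$. By Fatou's lemma,
$$\liminf_{\theta\to\infty}\E_bY\ge T-o(T).$$
We compare with \eqref{eq:D}. Since $\beta<\beta'$, it suffices to take $T$ large and then $\theta$ large.
\end{proof}

\subsection{A filter for the leak rate}
We call a pair $(S,D)$ \emph{admissible} if $S$ and $D$ are disjoint nonempty compact subsets of $(0,\infty)$ satisfying \eqref{eq:adm}.

\begin{prop}\label{prop:filter}
Let $(S,D)$ be admissible and $\varepsilon>0$. There is a circuit with four layers, called a \emph{filter}, such that
$$\P_\gamma(Y\ge1)\ge3/4\ \text{ for }\gamma\in S,\qquad\E_\gamma Y\le\varepsilon\ \text{ for }\gamma\in D .$$
Each of its neurons lies on a directed path from an entry to an exit, and spikes with positive probability after a trigger from rest.
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:res} to every $b\in S$. By continuity and compactness, $S$ is a finite union of nonempty compact sets $S_j$ for which there are circuits $R_j$, with exit counts $Y_j$, and numbers $\mu_j>0$ such that
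$$\max_{\gamma\in D}\E_\gamma Y_j<\mu_j<\min_{\gamma\in S_j}\E_\gamma Y_j .$$
By Items 1 and 2 of Lemma \ref{lem:basic}, $Y_j$ is bounded by a constant $\Lambda_j$, and there is $t_0$ such that the second inequality still holds, with a margin uniform on $S_j$, if only the spikes before $t_0$ are counted.

Call a neuron \emph{ready} if it has no leak in $(0,t_0+1]$ and has a ring in $(t_0,t_0+1]$. Choose $Q$ so that, for all $\gamma\in S$, among $Q$ neurons at least one is ready with probability at least $7/8$.

For each $j$ take $M$ copies of $R_j$, and $Q$ new neurons with threshold $\lceil\mu_jM\rceil$ whose presynaptic neurons are the exits of these copies. The new neurons, for all $j$ together, form the fourth layer.

Let $\gamma\in S_j$. By Chebyshev's inequality, the copies of $R_j$ deliver at least $\lceil\mu_jM\rceil$ spikes before $t_0$ with probability $1-O(1/M)$, uniformly in $\gamma$. In that case a ready neuron attached to them spikes by time $t_0+1$.

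Let $\gamma\in D$. Then $Y=0$ unless, for some $j$, the copies of $R_j$ deliver at least $\mu_jM$ spikes. This has probability $O(1/M)$, uniformly in $\gamma$. Moreover $Y\le Q\sum_j\Lambda_j/\mu_j$, which does not depend on $M$. Both estimates follow for $M$ large.

The statement about paths is clear from the construction. Entries, counters and the relays of the third layer can obviously spike. The exits attached to $R_j$ can spike for $\gamma\in S_j$, and the set of possible trajectories of the jump chain is the same for all $\gamma>0$.
\end{proof}

\subsection{A filter which tolerates arbitrary inputs}
Proposition \ref{prop:filter} says nothing about a filter that is triggered repeatedly, as it will be inside an infinite network. We therefore place many filters behind a neuron whose spikes are far apart whatever its input. Since the whole circuit will sit in feedback loops, we describe its good behavior by events which involve only its own clocks.

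\begin{prop}\label{prop:cell}
Let $(S,D)$ be admissible, $\delta>0$ and $H_0>0$. There are a circuit with one exit, called a \emph{cell}, numbers $H,H'\ge H_0$, and events $G,G'$ determined by the clocks of the cell in $(0,2H]$ and $(0,2H']$ respectively, with the following properties.
\begin{enumerate}
\item $\P_\gamma(G)\ge1-\delta$ for $\gamma\in S$. On $G$, if all entries are active at some time in $[0,H]$, then the exit spikes in $(H,2H]$.
\item $\P_\gamma(G')\ge1-\delta$ for $\gamma\in D$. On $G'$, the exit does not spike in $(H',2H']$, and the cell is cleared in this interval.
\end{enumerate}
The statements on $G$ and $G'$ hold whatever the configuration of the cell at time $0$ and whatever the times at which it is triggered.
\end{prop}

\begin{proof}
Let $s=\max S$ and $a=\min D$. We fix the constants
$$\alpha=\frac{e^{-2s}}4,\quad m=\Big\lceil\frac8\alpha\Big\rceil,\quad\lambda=3s(m+3),\quad n=\Big\lceil\frac{\lambda+1}a\Big\rceil,\quad q=\Big\lceil\frac{32(1+s)}a\Big\rceil,\quad\varepsilon=\frac1{8(n+1)} .$$
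Let $F$ be the filter of Proposition \ref{prop:filter} for this $\varepsilon$, and let $\Lambda$ be its constant from Lemma \ref{lem:basic}. The only remaining parameter is a large even integer $\tau$. Put
$$h=\lceil e^{\lambda\tau}\rceil,\qquad H=h\tau,\qquad H'=qH,\qquad L=2\lceil e^{3(1+s)H}\rceil .$$
The cell has eight layers. It consists of
\begin{itemize}
\item $L$ entries;
\item a second layer of $L$ relays, each having all the entries as presynaptic neurons;
\item a \emph{gate} $g$ with threshold $4\tau L$, whose presynaptic neurons are those of the second layer;
\item $L$ copies of $F$, whose own entries have $g$ as their only presynaptic neuron, so that a spike of $g$ triggers every copy;
\item an exit $d$ with threshold $L/2$, whose presynaptic neurons are the exits of all the copies.
\end{itemize}
The intervals $J_k=((k-1)\tau,k\tau]$ are called \emph{slots}. All limits and $O(\cdot)$ terms below refer to $\tau\to\infty$, and are uniform over the leak rates under consideration. Note that $H'/L\to0$.

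\medskip\noindent\emph{Step 1. Two conditions common to $G$ and $G'$.} We impose the following on the slots contained in $(0,2H]$ for $G$, and on those contained in $(0,2H']$ for $G'$.
\begin{itemize}
\item[(A1)] In any three consecutive slots, the second layer has fewer than $4\tau L$ rings in total.
\item[(A2)] In each slot, at most $\varepsilon L/(4\Lambda)$ copies of $F$ fail to be cleared.
\end{itemize}
The number of rings in (A1) is Poisson with mean $3\tau L$. The probability that a given copy is not cleared in a given slot tends to $0$. By Chebyshev's inequality and a union bound, (A1) or (A2) fails with probability $O(H'/L)$. Between two of its spikes the gate must receive $4\tau L$ spikes. So (A1) implies that
\begin{equation}\label{eq:space}
\text{any three consecutive slots contain at most one spike of }g .
\end{equation}

\medskip\noindent\emph{Step 2. The event $G'$.} Let $\gamma\in D$. For $t\in(0,2H']$, let $Y_l(t)$ be the number of exit spikes that copy $l$ would emit in $(t,2H']$ if it were at rest just before $t$, triggered at $t$, and not triggered again. It is a function of the clocks of copy $l$. We define $G'$ by (A1), (A2) and the following conditions.
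\begin{itemize}
\item[(B1)] For each ring $t\in(0,2H']$ of $g$, we have $\sum_lY_l(t)\le2\varepsilon L$.
\item[(B2)] The exit $d$ has a leak in any $n$ consecutive slots contained in $(0,2H']$.
\item[(B3)] The cell is cleared in $(H',2H']$.
\end{itemize}
For fixed $t$ the $Y_l(t)$ are independent, bounded by $\Lambda$, and of mean at most $\varepsilon$. They are independent of the rings of $g$, whose expected number is $2H'$. So (B1) fails with probability $O(H'/L)$. Condition (B2) fails with probability at most $2qh\,e^{-an\tau}=O(e^{-\tau})$. The cell has $O(L)$ neurons, so (B3) fails with probability $O(Le^{-aqH/8})=O(e^{-(1+s)H})$. Hence $\P_\gamma(G')\to1$.

Suppose that $G'$ occurs, and let $3\le k\le2qh$. We claim that $d$ receives at most $3\varepsilon L$ spikes in $J_k$. Call a copy \emph{clean} if it is cleared both in $J_{k-2}$ and in $J_{k-1}$. By (A2), at most $\varepsilon L/(2\Lambda)$ copies are not clean. By \eqref{eq:space} each of these emits at most $2\Lambda$ spikes in $J_k$, so together they contribute at most $\varepsilon L$.

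If $g$ does not spike in $J_{k-1}\cup J_k$, the clean copies are at rest throughout $J_k$. Otherwise $g$ spikes at some $t\in J_{k-1}\cup J_k$, and by \eqref{eq:space} at no other time in $J_{k-2}\cup J_{k-1}\cup J_k$. A clean copy $l$ is then at rest just before $t$, and emits at most $Y_l(t)$ exit spikes in $J_k$. The claim follows from (B1).

By (B2), the potential of $d$ at any time in a slot $J_k\subset(H',2H']$ comes from spikes received in $J_{k-n}\cup\dots\cup J_k$. For $\tau$ large we have $k-n\ge3$, so this potential is at most $3\varepsilon(n+1)L<L/2$. Thus $d$ does not spike in $(H',2H']$, which proves Item 2.

\medskip\noindent\emph{Step 3. The event $G$.} Let $\gamma\in S$. Let $Z_l(t)$ be the indicator that copy $l$, at rest just before $t$ and triggered only at $t$, would emit an exit spike in $(t,t+\tau]$. We define $G$ by (A1), (A2) and the following conditions.
\begin{itemize}
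\item[(C1)] For each integer $k\in[H,2H)$, some entry of the cell has no leak in $(0,k+1]$, no ring in $(0,k]$, and a ring in $(k,k+1]$.
\item[(C2)] For each even $k\in[H,2H)$, at least $\alpha L$ neurons of the second layer have no leak in $(k,k+2]$ and a ring in $(k+1,k+2]$.
\item[(C3)] For each ring $t\in(0,2H-\tau]$ of $g$, we have $\sum_lZ_l(t)\ge5L/8$.
\item[(C4)] There is a run of $m+3$ consecutive slots in $(H,2H]$ during which neither $g$ nor $d$ leaks, such that $g$ has a ring in slot number $m+1$ of the run and $d$ has a ring in slot number $m+3$.
\end{itemize}
A given entry meets the requirement in (C1) with probability at least $e^{-2(1+s)H}$. So (C1) fails with probability at most $H\exp(-e^{(1+s)H})$. A given neuron meets the requirement in (C2) with probability at least $2\alpha$. Also $\E_\gamma Z_l(t)\ge3/4-o(1)$, by Proposition \ref{prop:filter} and Item 2 of Lemma \ref{lem:basic}. So (C2) or (C3) fails with probability $O(H/L)$. A given run meets the requirement in (C4) with probability at least $\frac14e^{-2\lambda\tau/3}$, and there are $\lfloor h/(m+3)\rfloor$ disjoint runs. Hence $\P_\gamma(G)\to1$.

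Suppose that $G$ occurs and that all entries are active at some time in $[0,H]$. The entry given by (C1) is still active at time $k$, and it spikes in $(k,k+1]$. Each neuron counted in (C2) therefore receives a spike in $(k,k+1]$, and spikes at least once in $(k,k+2]$. So the gate receives at least $\alpha\tau L/2$ spikes in each slot of $(H,2H]$, and at least $4\tau L$ spikes in the first $m$ slots of the run given by (C4). As it does not leak, it spikes at some time $t$ in the first $m+1$ slots of the run.

Say that $t\in J_k$. By \eqref{eq:space} there is no other spike of $g$ in $J_{k-1}\cup J_k\cup J_{k+1}$. The copies cleared in $J_{k-1}$ are thus at rest just before $t$, and are not triggered in $(t,t+\tau]$. By (A2) and (C3), $d$ receives at least $5L/8-\varepsilon L/(4\Lambda)\ge L/2$ spikes in $(t,t+\tau]$. This interval lies in the first $m+2$ slots of the run. Since $d$ does not leak during the run and has a ring in its last slot, $d$ spikes during the run. This proves Item 1.
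\end{proof}

\section{Proof of Theorem \ref{theo:2}}\label{sec:proof2}
If \eqref{eq:adm} fails, Theorem \ref{theo:1} with $\gamma=\max S$ and $\gamma'=\min D$ shows that the two properties are incompatible. Assume from now on that \eqref{eq:adm} holds.

We use the following classical fact, see \citet[Section 10]{Durrett}. Consider independent oriented site percolation on $\{(z,k)\in\Z^2:z+k\text{ even}\}$, with steps $(z,k)\to(z\pm1,k+1)$. There is $\delta_0>0$ such that, if sites are open with probability at least $1-\delta_0$, then with positive probability an infinite open path starts at the origin.

Fix $0<\delta<\min\{\delta_0,1/64\}$. For each $z\in\Z$ take a copy of the cell of Proposition \ref{prop:cell}, with exit $d_z$. The presynaptic neurons of each entry of cell $z$ are $d_{z-1}$ and $d_{z+1}$. Numbering the neurons cell after cell, we obtain a periodic threshold network. It is strongly connected, because each neuron of a cell lies on a path from an entry to the exit.

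\medskip\noindent\emph{The case $\gamma\in S$.} For $z+k$ even, declare $(z,k)$ open if the event $G$, translated in time by $kH$, occurs for cell $z$. These events involve disjoint portions of the clocks. So they are independent, and they have a common probability at least $1-\delta$.

Let $(z_0,0),\dots,(z_k,k)$ be an open path. All entries are active at time $0$, and a spike of $d_z$ activates all entries of the cells $z\pm1$. By induction, $d_{z_j}$ spikes in $((j+1)H,(j+2)H]$ for $0\le j\le k$. By reflection symmetry, a given site is with positive probability the endpoint of an open path coming from level $-\infty$. By the ergodic theorem for the shift $k\mapsto k+2$, almost surely, for each $z$, infinitely many sites $(z,k)$ with $k\ge0$ have this property. Hence every $d_z$ spikes infinitely often.

It remains to treat the other neurons. An active relay spikes before its next leak with probability $1/(1+\gamma)$. So a relay which receives infinitely many spikes emits infinitely many, and this covers the first two layers of each cell. Each gate spikes infinitely often, for otherwise the exit of its cell would not, by Item 1 of Lemma \ref{lem:basic}.

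Finally, let $i$ belong to a copy of $F$. Just after a spike of the gate, all entries of this copy are active. Given the past, the following has probability bounded away from $0$. During the next unit of time the gate has no ring, the neurons of the copy other than its entries all leak before anything else happens in the copy, and the copy then follows a fixed sequence of transitions which makes $i$ spike. Such a sequence exists by Proposition \ref{prop:filter}. We apply the conditional Borel--Cantelli lemma along spikes of the gate which are more than one unit of time apart. It shows that $i$ spikes infinitely often.

\medskip\noindent\emph{The case $\gamma\in D$.} For $k\ge0$, call $(kH',(k+1)H']$ the $k$th \emph{block}. For $z\in\Z$ and $k\ge1$, declare $(z,k)$ \emph{bad} if the event $G'$, translated by $(k-1)H'$, fails for cell $z$. If $(z,k)$ is not bad, then $d_z$ does not spike in block $k$, and cell $z$ is cleared in this block. Each site is bad with probability at most $\delta$. Distinct sites whose second coordinates have the same parity are bad independently.

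Suppose that $d_z$ spikes at a time $t$ in block $k\ge1$. Then $(z,k)$ is bad. Let $k'$ be the block containing the last trigger of cell $z$ before $t$, with $k'=0$ if there is none. Every site $(z,j)$ with $k'<j<k$ is bad, since otherwise the cell would be at rest from the end of block $j$ until $t$. If $k'\ge1$, the last trigger is a spike of $d_{z-1}$ or $d_{z+1}$ in block $k'$, and we repeat the argument from this earlier spike.

This produces a sequence of bad sites which starts at $(z,k)$ and moves by steps of $\ell^\infty$-length $1$. If the procedure stops, the sequence reaches level $1$. If it does not, the sequence visits infinitely many sites, because a neuron has finitely many rings in a block. In both cases there is a self-avoiding path of $k$ bad sites starting at $(z,k)$. At least $k/2$ of these sites have second coordinates of the same parity. Therefore, for any initial configuration,
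$$\P_\gamma(d_z\text{ spikes in block }k)\le8^k\delta^{k/2}.$$
This is summable in $k$, so almost surely each $d_z$ spikes finitely often. Each cell is then triggered finitely often, and Item 1 of Lemma \ref{lem:basic} finishes the proof. \qed

\begin{rem}
The truncated potentials $(\min\{X_i,\theta_i\})_{i\in\Z}$ form a finite range interacting particle system on a compact space. For $\gamma\in D$ each potential is eventually $0$, so the only invariant measure is the point mass at the zero configuration. For $\gamma\in S$ the proof shows that $\int_0^t\P_\gamma(d_0\text{ is active at }u)\,du$, which is the expected number of spikes of $d_0$ up to $t$, grows linearly in $t$. Any limit point of the time averaged laws is then a second invariant measure. Thus Theorem \ref{theo:2} also prescribes uniqueness and non-uniqueness of the invariant measure.
\end{rem}

\section{Proof of Theorem \ref{theo:3}}\label{sec:proof3}
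We begin with necessity. Property \eqref{eq:gap} follows from Theorem \ref{theo:1}. Let $\pi_n(\gamma)$ be the probability that there are at least $n$ spikes. The initial configuration is finite and the network is locally finite. So the jump chain has finitely many possible trajectories up to the $n$th spike, and $\pi_n$ is continuous. The survival probability $\pi=\inf_n\pi_n$ is therefore upper semicontinuous, and $\{\pi>0\}=\bigcup_{k\ge1}\{\pi\ge1/k\}$ is an $F_\sigma$ set.

For sufficiency we may assume $\Sigma\ne\emptyset$, since a single neuron has an empty survival set.

\begin{lem}\label{lem:sets}
Let $\Sigma\subset(0,\infty)$ be a nonempty $F_\sigma$ set satisfying \eqref{eq:gap}. There are admissible pairs $(S_j,D_j)$, $j\ge1$, such that each $\gamma\in\Sigma$ belongs to $S_j$ for all large $j$, and each $\gamma\in(0,\infty)\setminus\Sigma$ belongs to $D_j$ for infinitely many $j$.
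\end{lem}

\begin{proof}
Let $\sigma=\sup\Sigma$. If $\sigma=\infty$, then $\Sigma=(0,\infty)$ by \eqref{eq:gap}, and we take $S_j=[1/j,j]$ and $D_j=\{j+1\}$.

Let $\sigma<\infty$. Write $\Sigma$ as an increasing union of nonempty compact sets $\Sigma_n$, $n\ge1$. Let $O_n=(\max\{0,\sigma-1\},\infty)\setminus\Sigma_n$, and let $\rho_n(\gamma)$ be the distance from $\gamma$ to $\R\setminus O_n$. For $n\ge1$ and $k\in\Z$ put
$$D_{n,k}=\{\gamma:2^k\le\rho_n(\gamma)\le2^{k+1}\},\qquad S_{n,k}=\{\gamma\in\Sigma_{n+|k|}:\rho_n(\gamma)\notin(2^{k-1},2^{k+2})\}.$$
These sets are compact and disjoint. They are nonempty, because $\rho_n$ takes every positive value and $S_{n,k}\supset\Sigma_n$. As $D_{n,k}\subset O_n$, we have $\max S_{n,k}\le\sigma<1+\min D_{n,k}$. So the pair is admissible.

If $\sigma-1$ is positive and does not belong to $\Sigma$, then $\sigma\notin\Sigma$ by \eqref{eq:gap}. In this case the pairs $(\Sigma_n,\{\sigma-1\})$, $n\ge1$, are admissible too, and we add them to the family. We enumerate the whole family as a sequence.

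Let $\gamma\in\Sigma_l$. It belongs to $S_{n,k}$ whenever $n\ge l$, and for each $n<l$ it belongs to $S_{n,k}$ for all but finitely many $k$. This gives the first property. Let now $\gamma>0$ be outside $\Sigma$. By \eqref{eq:gap}, $\gamma\ge\sigma-1$. The case of equality is covered by the added pairs. Otherwise $\gamma\in O_n$ for every $n$, so for every $n$ it belongs to some $D_{n,k}$.
\end{proof}

We now build the network. It begins with a relay $d_0$ without presynaptic neurons. For $j\ge1$, cell $j$ is given by Proposition \ref{prop:cell} for the pair $(S_j,D_j)$ and $\delta=2^{-j}$. We denote its exit by $d_j$, and write $H_j'$, $G_j$, $G_j'$ for the associated objects. The entries of cell $j$ have $d_{j-1}$ as their only presynaptic neuron.

The neuron $d_0$ and the cells $1,\dots,j-1$ together form a circuit $\mathcal C_{j-1}$. We choose the cells one after the other, with $H_j'$ so large that
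\begin{equation}\label{eq:early}
\P_\gamma\big(\mathcal C_{j-1}\text{ is cleared in }(0,H_j']\big)\ge1-2^{-j}\qquad\text{for all }\gamma\in D_j .
\end{equation}
This is possible by Item 2 of Lemma \ref{lem:basic}.

Initially $d_0$ has potential $1$ and all other potentials are $0$. Each neuron has finitely many ancestors, so the clocks determine its evolution at all times. Let $t_j\in(0,\infty]$ be the time of the first spike of $d_j$. By Item 1 of Lemma \ref{lem:basic}, there are infinitely many spikes if and only if all the $t_j$ are finite.

Let $\gamma\in\Sigma$. The time $t_{j-1}$ is independent of the clocks of cell $j$. If it is finite and $G_j$ translated by $t_{j-1}$ occurs, then $t_j$ is finite. Hence
$$\pi(\gamma)\ge\frac1{1+\gamma}\prod_{j\ge1}\P_\gamma(G_j).$$
The laws of finitely many clocks on a bounded interval are mutually absolutely continuous for all positive leak rates. Since $G_j$ has positive probability for the leak rates in $S_j$, every factor is positive. For large $j$ we have $\gamma\in S_j$, and the factor is at least $1-2^{-j}$. Thus $\pi(\gamma)>0$.

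Let $\gamma\notin\Sigma$, and let $j$ be such that $\gamma\in D_j$. We regard cell $j$ as being at rest at negative times. With probability at least $1-3\cdot2^{-j}$, the event in \eqref{eq:early}, the event $G_j'$, and its translate by $-H_j'$ all occur. Then $d_j$ does not spike in $(0,2H_j']$. Moreover, cell $j$ is never triggered after $H_j'$ and is cleared in $(H_j',2H_j']$, so it stays at rest after $2H_j'$. Thus $t_j=\infty$, and $\pi(\gamma)\le3\cdot2^{-j}$. This holds for infinitely many $j$, so $\pi(\gamma)=0$. \qed

\section{Discussion of the case of identical neurons}\label{sec:disc}
Our networks belong to the general model of \citet[Section 2]{FGGL}, where all synapses have weight $1$ and the rate function may depend on the neuron. One may instead allow synaptic weights, as in \citet{GL13}. The rescaled potentials $X_i/\theta_i$ describe a network in which every neuron has the rate function $1_{\{x\ge1\}}$ and every synapse into $i$ has weight $1/\theta_i$. So the phase diagrams of Theorems \ref{theo:2} and \ref{theo:3} are also realized by identical neurons with positive synaptic weights.

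We have not treated networks in which both the weights and the thresholds are all equal. For the common threshold $1$, survival is monotone in $\gamma$ by Theorem \ref{theo:1}. For a common threshold $\theta\ge2$ that theorem still confines the transition to a window of length $1$, but our construction does not apply, since it uses relays to turn a single spike into a large response. We do not know the smallest possible length of the window in that case. Nor do we know whether survival is monotone on the nearest neighbor chain for every nondecreasing rate function.

\end{document}
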